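# The Precise Minimax Risk of Learning with Nasty Experts

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the nasty experts model of Papagiannis, Szpankowski and Wu, a learner chooses among $K$ experts for $T$ rounds. One expert has zero true loss, but the learner sees only losses that an adversary has perturbed, within a known integer budget $C\ge1$ per expert. The minimax risk was known up to a constant factor. We show that for all $T,K,C$ it is within an additive $O(C)$ of $T(1-e^{-\Lambda/T})$, where $\Lambda=(C+1)\ln K+C\ln(1+\frac{\ln K}{C})$. For an unbounded horizon and fixed $C$, it equals**
$$(C+1)(\ln K+\gamma-1)+C\ln\ln K-\ln C!+o(1)$$
**as $K\to\infty$, where $\gamma$ is Euler's constant. The lower bounds come from adversaries that collect the full price of concealed losses and the full price of false alarms at once. We also show that for a fixed noise rate $C/T\in[\frac1{m+1},\frac1m)$ and $T\to\infty$, the best success rate is of order $K^{-1/m}$. Its exponent therefore jumps at the noise rates $\frac12,\frac13,\frac14,\dots$**

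## I. Introduction

Papagiannis, Szpankowski and Wu [16] introduced a version of prediction with expert advice in which the learner pays *true* losses but observes only *noisy* ones. For each expert, the two sequences may differ by $C$ in total, and one expert has no true loss. For known $C$ and $T\ge C\log_2K$, they placed the minimax risk between
$$\tfrac12C(\log_2K-1)\qquad\text{and}\qquad(2C+1)\ln K+2C .$$
For large $C$ and $K$, this leaves the coefficient of $C\ln K$ between $0.72$ and $2$. The upper bound is also vacuous when a constant fraction of the rounds can be corrupted and $K$ is large. This paper determines how far these bounds can be improved.

The adversary has two uses for its budget. It can *conceal* the losses of bad experts, which alone forces a risk of about $(C+1)\ln K$. It can also raise *false alarms* against the perfect expert, so that one reported loss no longer identifies a bad expert. For fixed $C$, this alone forces about $\ln K+C\ln\ln K$.

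The natural forms of these attacks conflict. Concealment pays best when each reported loss drives the learner to a new expert with a fresh budget. Frequent false alarms instead encourage the learner to keep an expert through several reported losses. We show that the adversary can nevertheless collect both prices in full.

*a) Summary of Results:* Throughout, $C\ge1$ is an integer known to the learner. Theorem 1 gives the minimax risk within an additive $O(C)$, uniformly in all three parameters. In particular, over long horizons its leading term as $K\to\infty$ is $(C+1)\ln K$.

Theorem 2 gives the risk up to $o(1)$ when the horizon is unbounded, $C$ is fixed and $K\to\infty$. In this limit, the nasty game costs as much as $C$ noiseless games plus one ordinary game in which the best expert makes at most $C$ mistakes.

Theorem 3 treats a constant noise rate over a long horizon. The optimal success rate is a power of $K$ whose exponent is a step function of the noise rate.

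The lower bounds are explicit constructions. The sharp upper bounds use the minimax theorem and are not claimed to be efficient. The long-horizon leading term is also attained by a tuned Exponentially Weighted Average (EWA) algorithm.

*b) Related Work:* Sima, Papagiannis, Wu and Szpankowski [18] extend the rate $\tilde\Theta(C\log K)$ of [16] to unknown $C$, using EWA in epochs. Foster, Han, Qian and Rakhlin [11] obtain a similar product, up to constants, for converting offline estimators into online ones. Corruption of i.i.d. losses is studied in [2]. We know of no earlier determination of the leading constant for nasty experts.

Much more is known without corruption. Abernethy, Warmuth and Yellin [1] solved the game with observed binary losses in terms of coupon collecting; see [5], [10] for sharp bounds when the advice is visible.

Our proofs borrow several ideas:

- The upper bounds combine minimax duality with posterior sampling, following [6], [7], [17].
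- Lemma 2 is in the spirit of the martingale prophet inequalities of [4], [12], but concerns the $C$ largest values of a martingale.
- The Poisson comparison in Lemma 5 is of the kind used by Bentkus [3].
- Lemma 6 places concealed losses at the overall maximum of a martingale. It is motivated by the continuous-time theory of that random time [15].

## II. Problem Setup

Let $T\ge1$, $K\ge2$ and $C\ge1$ be integers. An *instance* consists of true losses $\ell_t\in[0,1]^K$, noisy losses $\tilde\ell_t\in[0,1]^K$ for $t\le T$, and an expert $k^*$, such that
$$\ell_t[k^*]=0\ \text{ for all }t,\qquad \sum_{t=1}^T|\ell_t[k]-\tilde\ell_t[k]|\le C\ \text{ for all }k. \tag{1}$$
In particular, $\sum_t\tilde\ell_t[k^*]\le C$. A *strategy* maps the history $\tilde\ell^{t-1}$ to a distribution $p_t$ on $[K]$. The minimax risk is
$$\mathsf{risk}_{T,K,C}:=\inf_{\text{strategies}}\ \sup_{\text{instances}}\ \sum_{t=1}^T\langle p_t,\ell_t\rangle .$$
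It is nondecreasing in $T$, and we write $\mathsf{risk}_{\infty,K,C}$ for its limit. Our lower bounds draw the whole instance before play, so they also cover learners with internal randomness.

Let $\mathcal F_t$ be the $\sigma$-field generated by $\tilde\ell^t$. Let $H_n$ be the $n$th harmonic number and $\gamma$ Euler's constant. Put
$$F_T(x):=T(1-e^{-x/T}).$$
For $x\ge0$, this function is nondecreasing in both $T$ and $x$, and it is concave and $1$-Lipschitz in $x$.

## III. Main Results

**Theorem 1.** *Let $\Lambda:=(C+1)\ln K+C\ln\left(1+\frac{\ln K}{C}\right)$. For all integers $T\ge1$, $K\ge2$ and $C\ge1$,*
$$F_T(\Lambda)-18C\ \le\ \mathsf{risk}_{T,K,C}\ \le\ F_T(\Lambda)+2C .$$

We have not optimized the constants $18$ and $2$. Note that $\Lambda\sim(C+1)\ln K$ as $K\to\infty$, uniformly in $C$, and that $F_T(\Lambda)\ge\frac12\min\{T,\Lambda\}$. This gives the following corollary.

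**Corollary 1.** *If $K\to\infty$ and $T/C\to\infty$, with $C$ varying arbitrarily, then*
$$\mathsf{risk}_{T,K,C}=(1+o(1))\,T\left(1-K^{-(C+1)/T}\right).$$

For a fixed budget we can also identify the constant term.

**Theorem 2.** *For every fixed integer $C\ge1$, as $K\to\infty$,*
$$\mathsf{risk}_{\infty,K,C}=(C+1)(\ln K+\gamma-1)+C\ln\ln K-\ln C!+o(1).$$

To interpret this formula, let $V(K,C)$ be the minimax loss in the ordinary game with observed binary losses, where some expert has total loss at most $C$. By [1], $K(V(K,C)+1)$ is the expected number of draws needed to see each of $K$ coupons $C+1$ times. Hence $V(K,0)=H_K-1$, and by [9], [14],
$$V(K,C)=\ln K+C\ln\ln K+\gamma-1-\ln C!+o(1).$$
Theorem 2 is therefore an additivity law:
$$\mathsf{risk}_{\infty,K,C}=V(K,C)+C\cdot V(K,0)+o(1).$$
Our proofs do not use these facts about $V$.

When $C$ is proportional to $T$, the error term in Theorem 1 is too large to be informative. The relevant quantity is then the *success rate*
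$$\mathsf{suc}_{T,K,C}:=1-\mathsf{risk}_{T,K,C}/T .$$

**Theorem 3.** *Let $m\ge1$ be an integer and $mC<T\le(m+1)C$. Then*
$$\frac12\left(1-\frac{mC}{T}\right)K^{-1/m}-\sqrt{\frac{2\ln K}{T}}\ \le\ \mathsf{suc}_{T,K,C}\ \le\ 2K^{-1/m}.$$
*If $K$ is the $m$th power of an integer, then*
$$\lim_{C\to\infty}\mathsf{suc}_{(m+1)C,K,C}=\frac{mK^{-1/m}+K^{-1}}{m+1}.$$

For example, at noise rate $\frac12$ no learner beats uniform guessing. At any fixed rate in $[\frac13,\frac12)$, the optimal long-run success rate is of order $K^{-1/2}$.

*a) Implications:* The elimination algorithm of [16] plays uniformly among the experts with noisy loss at most $C$. Suppose the bad experts in turn incur loss $1$ for $2C+1$ rounds, the first $C$ of them concealed. The algorithm then loses $(2C+1)(H_K-1)$, so it misses the optimal leading term by the factor $\frac{2C+1}{C+1}$.

EWA attains that term once its rate is tuned to $C$ and $K$.

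**Proposition 1.** *On every instance, EWA with $\eta=\sqrt{\ln K}/C$ has true loss at most*
$$(C+1)\ln K+(2C+1)\sqrt{\ln K}+2C.$$

*Proof.* Let $w_t[k]=\exp(-\eta\sum_{s<t}\tilde\ell_s[k])$, $W_t=\sum_kw_t[k]$ and $p_t=w_t/W_t$. Put $\Delta_t=1-W_{t+1}/W_t$. As in the standard analysis [8],
$$\sum_t\Delta_t\le\ln\frac{W_1}{W_{T+1}}\le\ln K+\eta C,\qquad \langle p_t,\tilde\ell_t\rangle\le\frac{\Delta_t}{1-e^{-\eta}}\le\left(1+\frac1\eta\right)\Delta_t .$$
Since the weights are nonincreasing,
$$p_t[k]\le \frac{w_{T+1}[k]}{W_{T+1}}+\sum_{s=1}^T\frac{w_s[k]-w_{s+1}[k]}{W_s}.$$
Thus $\sum_k\max_tp_t[k]\le1+\sum_t\Delta_t$. By (1), the true loss exceeds the noisy loss by at most $C\sum_k\max_tp_t[k]$. It is therefore at most $(C+1+1/\eta)(\ln K+\eta C)+C$. □

## IV. Proof of Theorem 1

We start with the upper bound. Call an instance *$N$-discrete* if all its losses are multiples of $1/N$.

**Lemma 1.** *Suppose that for every $N$ and every prior on $N$-discrete instances, some strategy has expected true loss at most $R$. Then $\mathsf{risk}_{T,K,C}\le R$.*

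*Proof.* There are finitely many $N$-discrete instances. On them, strategies form a product of simplices and the loss is affine. The minimax theorem gives one strategy with loss at most $R$ on all of them.

On a general instance, feed this strategy $\tilde\ell'_t=\lfloor N\tilde\ell_t\rfloor/N$. Define $\ell'_t[k^*]=0$, and for $k\ne k^*$ let
$$\ell'_t[k]=\tilde\ell'_t[k]+\lfloor N(\ell_t[k]-\tilde\ell_t[k])_+\rfloor/N .$$
Then $(\ell',\tilde\ell',k^*)$ is an $N$-discrete instance, and $\ell_t[k]\le\ell'_t[k]+2/N$. The loss is at most $R+2T/N$. Let $N\to\infty$. □

Fix such a prior, and consider *posterior sampling*:
$$p_t[k]:=\mathbb P(k^*=k\mid\mathcal F_{t-1}),\qquad q_t:=p_t[k^*],\qquad x_t:=q_t/q_{t+1}.$$
Almost surely $q_t>0$ for all $t\le T+1$. If $Z[1],\dots,Z[K]\ge0$ are $\mathcal F_t$-measurable, conditioning on $\mathcal F_t$ gives
$$\mathbb E\,\frac{Z[k^*]}{q_{t+1}}\le\mathbb E\sum_kZ[k]. \tag{2}$$
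In particular, $\mathbb Ex_t\le1$. Also $\mathbb E\sum_t\ln x_t\ge\mathbb E\ln q_1\ge-\ln K$. With $\varphi(y):=e^y-1-y\ge0$, we obtain
$$\mathbb E\sum_t\varphi(\ln x_t)\le\ln K. \tag{3}$$

Define
$$\alpha:=\mathbb E\sum_t\tilde\ell_t[k^*]\le C,\qquad D:=\mathbb E\sum_t\tilde\ell_t[k^*]\ln x_t .$$
Since $\varphi$ is convex and $\varphi(0)=0$, Jensen's inequality and (3) give $C\varphi(D/C)\le\ln K$. We have $\varphi(y)\ge e^y/2-1$ for all $y$, and $\varphi(y)\ge y^2/2$ for $y\ge0$. Hence
$$D\le\min\left\{C\ln\left(2+\frac{2\ln K}{C}\right),\ \sqrt{2C\ln K}\right\}. \tag{4}$$

Let $\Gamma:=T-\mathbb E\sum_t\langle p_t,\ell_t\rangle$ be the expected gain.

**Lemma 2.** *If $T\ge2C$, then for every $b\ge0$,*
$$\Gamma\ge e^{-b}\big[(1+b)(T-\alpha)-(C+1)\ln K-D\big]+\mathbb E\sum_tq_t\tilde\ell_t[k^*].$$

*Proof.* Give each expert $M:=CN$ slots. In round $t$, expert $k$ issues $N(1-\tilde\ell_t[k])$ *tokens*, one at a time, each of value $p_t[k]$. The first $M$ tokens fill the slots. When a later token arrives, a least valuable token among it and the $M$ held tokens is *released*, with ties broken by a fixed rule. If a held token is released, the new token takes its slot. The slots therefore always hold the most valuable tokens issued so far.

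The quantity $N\sum_tp_t[k](1-\ell_t[k])$ is at least the total value issued by $k$, minus
$$\sum_tN(\ell_t[k]-\tilde\ell_t[k])_+\,p_t[k].$$
By (1), the subtracted term is the value of at most $M$ of its tokens. So the quantity is at least the total value released by $k$. For $k=k^*$, it equals the value released, plus the value held at the end, plus $N\sum_tq_t\tilde\ell_t[k^*]$.

Number the tokens of $k^*$ as $1,\dots,n$, where $n\ge N(T-C)\ge M$. Let $t(i)$ be the round in which token $i$ is issued. Define $y_i\in(0,1]$ and $z_i>0$ as follows.

- For $i\le M$, let $y_i=z_i$ be the final value in slot $i$.
- For $i>M$, let $y_i$ be the value released on the arrival of token $i$, divided by $q_{t(i)}$. Let $z_i=x_{t(i)}y_i$.

The value that an expert releases in round $t$ is $\mathcal F_t$-measurable. Applying (2) to it gives
$$\Gamma\ge\frac1N\,\mathbb E\sum_{i=1}^nz_i+\mathbb E\sum_tq_t\tilde\ell_t[k^*]. \tag{5}$$

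Let $I_c$ be the set of tokens of $k^*$ that ever occupy slot $c$. Tokens released on arrival have $y_i=1$, and we add them to $I_1$. The sets $I_1,\dots,I_M$ partition $[n]$, and telescoping gives
$$\prod_{i\in I_c}y_i=q_{t(c)}. \tag{6}$$
Since $q_{t(c)}=x_{t(c)}q_{t(c)+1}$, it follows that
$$\sum_{i=1}^n\ln z_i=\sum_{c=1}^M\ln q_{t(c)+1}+N\sum_t(1-\tilde\ell_t[k^*])\ln x_t .$$

Apply (2) to the indicator that expert $k$ issues its $c$th token in round $t$, and sum over $t$. This gives $\mathbb E[1/q_{t(c)+1}]\le K$, so $\mathbb E\ln q_{t(c)+1}\ge-\ln K$. Therefore
$$\mathbb E\sum_i\ln z_i\ge-N\big[(C+1)\ln K+D\big].$$
Finally, substitute $z\ge e^{-b}(1+b+\ln z)$ and $\mathbb En=N(T-\alpha)$ into (5). □

The upper bound in Theorem 1 is trivial for $T<2C$. Otherwise let $\Lambda^+=\Lambda+C\ln2$ and $b=\Lambda^+/(T-C)$. Lemma 2 and (4) give $\Gamma\ge(T-C)e^{-b}$. By Lemma 1,
$$\mathsf{risk}_{T,K,C}\le C+F_{T-C}(\Lambda^+)\le F_T(\Lambda)+2C .$$

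For the lower bound, we reduce the problem to the design of one random expert. A *template of rate $\lambda\in(0,1]$* is a finitely supported random pair $(X,Y)\in[0,1]^T\times\{0,1\}^T$ such that, almost surely,
$$\sum_t|X_t-Y_t|\le C,\qquad \mathbb E[X_t\mid Y^{t-1}]\ge\lambda\ \text{ for all }t .$$
Its *survival event* is $G=\{\sum_tY_t\le C\}$. Write $\pi=\mathbb P(G)$ and assume $\pi>0$.

The *planted instance* is drawn as follows. Choose $k^*$ uniformly. Each other expert receives an independent copy of $(X,Y)$ as its true and noisy losses. Expert $k^*$ has zero true losses, and its noisy losses are drawn independently from the law of $Y$ given $G$. This instance satisfies (1).

**Lemma 3.** *On the planted instance, every strategy has expected true loss at least*
$$\lambda T-\frac{8C+6}{K\pi}.$$
*Moreover, given $\tilde\ell^T$, the expert $k^*$ is uniform among the experts with total noisy loss at most $C$.*

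*Proof.* Let $\mathbb P_0$ be the law of $K$ independent copies of $Y$. Then
$$\mathbb P(k^*=k,\ \tilde\ell^T=y)=\frac{\mathbb P_0(y)\,\mathbf 1\{\sum_ty_t[k]\le C\}}{K\pi}, \tag{7}$$
which proves the second claim.

Let $b_t$ be the largest value of $\mathbb P(G\mid Y^{t-1})$. Using (7) and conditioning on the first $t-1$ rounds under $\mathbb P_0$, we get $\mathbb E\,p_t[k^*]\le b_t/(K\pi)$ for every strategy. Given $k^*$ and $\mathcal F_{t-1}$, each expert other than $k^*$ has expected true loss at least $\lambda$, by independence. Thus
$$\mathbb E\langle p_t,\ell_t\rangle\ge\lambda\left(1-\frac{b_t}{K\pi}\right).$$

It remains to bound $\sum_tb_t$. Let $G_t=\{\sum_{s<t}Y_s\le C\}$. Every path satisfies $\sum_tX_t\mathbf 1_{G_t}\le2C+1$. For $t+n\le T+1$, it follows that
$$\lambda n\,\mathbb P(G_{t+n}\mid Y^{t-1})\le\lambda\sum_{r=t}^{t+n-1}\mathbb P(G_r\mid Y^{t-1})\le2C+1 .$$
For $n=\lceil(4C+2)/\lambda\rceil$, the probability on the left is at most $\frac12$. Iterating gives $b_t\le2^{-\lfloor(T+1-t)/n\rfloor}$. Hence $\lambda\sum_tb_t\le2n\lambda\le8C+6$. □

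We need a template with a high rate and $\pi\ge1/K$. The idea is to follow each alarm by a period of *probation*. During probation, reported losses alone supply the required rate, so the concealment budget is saved for the other rounds.

**Lemma 4.** $\mathsf{risk}_{T,K,C}\ge F_T(\Lambda)-18C$.

*Proof.* The claim is trivial if $K=2$ or $T\le C$, so assume otherwise. For $\beta>0$ and an integer $u\ge0$, to be chosen below, set
$$g=e^{-\beta},\qquad\rho=g^{1/(C+1)},\qquad s=g^u,\qquad a=\frac{1-\rho}{1-\rho s}.$$
Then $1-\rho\le a\le1$ and
$$1-a=\rho(1-as). \tag{8}$$

**Construction.** We generate an infinite sequence $Y$. The expert starts *free*, with no acquittals.

- **Free, with fewer than $C$ acquittals.** With probability $1-a$, the round is *quiet* and $Y_t=0$. Otherwise it is an *alarm*, $Y_t=1$, and $u$ rounds of probation follow.
- **On probation.** With probability $1-g$, we set $Y_t=1$ and the expert dies. Otherwise $Y_t=0$. After passing all $u$ rounds, the expert is *acquitted* and is free again.
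- **Free, with $C$ acquittals.** With probability $\rho$, the round is quiet and $Y_t=0$. Otherwise $Y_t=1$ and the expert dies.
- **Dead.** We set $Y_t=1$ forever.

The expert dies almost surely. Let $X_t=1$ in its last $C$ quiet rounds, or in all its quiet rounds if there are fewer than $C$. Let $X_t=Y_t$ in all other rounds. Truncate both sequences at $T$. Clearly $\sum_t|X_t-Y_t|\le C$.

**Rate.** The state before round $t$ is determined by $Y^{t-1}$. If the expert is dead or on probation, then $\mathbb E[X_t\mid Y^{t-1}]\ge1-g$.

From any free state, the probability of ever having another quiet round is exactly $\rho$. This is clear after $C$ acquittals. For fewer acquittals it follows by backward induction, since $(1-a)+as\rho=\rho$ by (8). In a free round, $X_t=0$ requires at least $C+1$ quiet rounds from $t$ onward, which has probability $\rho^{C+1}=g$. So the template has rate $1-g$.

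**Survival.** Let $n=T-C(u+1)$, and suppose $n\ge0$. Consider the histories that consist of $n$ quiet rounds and $C$ alarms ending in acquittal. They all lie in $G$. If $i$ quiet rounds precede the last alarm, then by (8) such a history has probability
$$(as)^C(1-a)^i\rho^{n-i}=\rho^n(as)^C(1-as)^i .$$
Summing over these histories,
$$\pi\ge\rho^n\sum_{i=0}^n\binom{i+C-1}{i}(as)^C(1-as)^i=\rho^n\,\mathbb P\big(\mathrm{Bin}(n+C,as)\ge C\big).$$
A binomial variable with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $\frac12$ [13]. Hence $\pi\ge1/K$ provided that
$$n\ge0,\qquad\rho^n\ge2/K,\qquad(n+C)as\ge C. \tag{9}$$

**Parameters.** Let $L=\ln(K/2)$, $h=\max\{0,\ln(L/C)\}$ and $\Lambda^-=(C+1)L+Ch$. Choose
$$\beta=\frac{\Lambda^-}{T+C},\qquad u=\max\{0,\lceil h/\beta\rceil-2\}.$$
Since $(u+2)\beta\ge h$, we have $n\beta=\Lambda^--C(u+2)\beta\le(C+1)L$. This gives $\rho^n\ge2/K$.

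If $u=0$, then $n=T-C>0$ and $as=1$, so (9) holds.

If $u\ge1$, then $(u+1)\beta<h=\ln(L/C)\le L$. Consequently
$$(n+C)\beta=\Lambda^--C(u+1)\beta\ge(C+1)L,$$
and $n\ge0$ because $\beta\le L$. Using $a\ge1-\rho\ge\frac{\beta}{C+1}e^{-\beta}$, we get
$$(n+C)as\ge Le^{-(u+1)\beta}\ge Le^{-h}=C .$$
So (9) holds in this case too.

Lemma 3 now gives
$$\mathsf{risk}_{T,K,C}\ge T(1-e^{-\beta})-8C-6\ge F_{T+C}(\Lambda^-)-9C-6\ge F_T(\Lambda^-)-15C .$$
Finally, $1+\frac{\ln K}{C}\le(2+\ln2)e^h\le e^{h+1}$. Hence $\Lambda-\Lambda^-\le(C+1)\ln2+C\le3C$, and the lemma follows. □

This completes the proof of Theorem 1.

## V. Proof of Theorem 2

To obtain the constant term, the learner first tries to predict the last few surviving experts. Once they are known, it plays uniformly among them.

**Lemma 5.** *Fix integers $C\ge1$ and $n\ge4$. As $K\to\infty$, uniformly in $T$,*
$$\mathsf{risk}_{T,K,C}\le(C+1)\left(\ln\frac Kn+H_n-1\right)+C\ln\ln K-\ln C!+o(1).$$

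*Proof.* Assume $K>n$, and fix a prior as in Lemma 1. No error term below depends on the prior or on $T$.

**Strategy.** Let $S_t=\{k:\sum_{s<t}\tilde\ell_s[k]\le C\}$, and let $\sigma$ be the last round $t\le T$ with $|S_t|>n$. Note that $\{t\le\sigma\}\in\mathcal F_{t-1}$.

By a fixed rule depending only on $\tilde\ell^\sigma$, choose $B\subseteq S_\sigma$ with $|B|=n$, such that $S_{\sigma+1}\subseteq B$ if $\sigma<T$. Let $J$ be a uniformly random element of $B$, drawn with independent randomness. For $t\le\sigma$, play
$$p_t[k]=\mathbb P(J=k\mid\mathcal F_{t-1})\le1/n .$$
For $t>\sigma$, play uniformly on $S_t$.

Define $\bar\ell_t[k]=\tilde\ell_t[k]$ if $t<\sigma$, or if $t=\sigma$ and $k\notin B$. Otherwise let $\bar\ell_t[k]=0$. The vector $\bar\ell_t$ is $\mathcal F_t$-measurable. Put $\bar L_t[k]=\sum_{s\le t}\bar\ell_s[k]$, and for $k\in B$ let
$$j_k=C-\bar L_T[k]\in[0,C].$$
From round $\sigma$ onward, an expert $k\in B$ is played only while it lies in $S_t$, and in those rounds its noisy loss totals at most $j_k+1$. Experts outside $B$ are not played after round $\sigma$. With $p^*[k]=\max_tp_t[k]$, the true loss is therefore at most
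$$\sum_t\langle p_t,\bar\ell_t\rangle+\sum_{k\in B}j_k+(C+1)\sum_{k\in B\setminus\{k^*\}}p^*[k]+C\sum_{k\notin B}p^*[k]. \tag{10}$$

**Experts in $B$.** We claim that
$$\sum_{k\in B\setminus\{k^*\}}p^*[k]\le H_n-1. \tag{11}$$
If $\sigma=T$, the sum is at most $1\le H_n-1$. Otherwise $k^*\in B$. List $B$ starting with $k^*$, in decreasing order of the last round in which the expert lies in $S_t$. Whenever the $i$th expert lies in $S_t$, so do the first $i$. Its probability therefore never exceeds $1/i$, which proves (11).

**Experts outside $B$.** Let $\mu_k=\mathbb P(k\in B)$. The martingale $\mathbb P(k\in B\mid\mathcal F_{t-1})$ reaches a level $x\in(\mu_k,1]$ with probability at most $\mu_k/x$. Given that it does, $k\notin B$ has probability at most $1-x$. Hence
$$\mathbb E\big[np^*[k]\,\mathbf 1\{k\notin B\}\big]\le\mu_k(1-\mu_k)+\int_{\mu_k}^1\frac{\mu_k(1-x)}x\,dx=\mu_k\ln\frac1{\mu_k}.$$
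Since $\sum_k\mu_k=n$, concavity gives
$$\mathbb E\sum_{k\notin B}p^*[k]\le\ln(K/n). \tag{12}$$

**Reported losses.** Let $h_t[k]=\mathbb E[\bar\ell_t[k]\mid\mathcal F_{t-1}]$ and $A_t[k]=\sum_{s\le t}h_s[k]$. Since $h_t=0$ for $t>\sigma$, the first two terms of (10) have total expectation $\mathbb EA_T[J]+n\,\mathbb Ej_J$.

Let $P_r$ be a Poisson variable of mean $r$, and define
$$\Phi(r,v)=\mathbb E(C+1-v-P_r)_+ .$$
This function is convex in $v$. If $\xi\in[0,1]$ has mean $h$ and $f$ is convex, then $\mathbb Ef(\xi)\le\mathbb Ef(P_h)$. Indeed, the line through $(0,f(0))$ and $(1,f(1))$ lies above $f$ on $[0,1]$ and below $f$ on the integers. Thus, for $r\ge0$,
$$\mathbb E\,\Phi(r,v+\xi)\le\Phi(r+h,v). \tag{13}$$

Put $L=\ln K$, $d=\sqrt L$ and $\tau=L+2d$, and assume $L\ge2$. Let $\nu_k$ be the first $t$ with $A_t[k]>L+d$, or $T$ if there is none. For $t\le\nu_k$ we have $\tau-A_t[k]\ge d-1\ge0$. By (13), the process
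$$W_t[k]=\Phi(\tau-A_t[k],\bar L_t[k]),$$
stopped at $\nu_k$, is a nonnegative supermartingale. Its initial value is $W_0=(1+o(1))e^{-\tau}L^C/C!$. Writing $\nu=\nu_J$, we obtain
$$\mathbb EW_\nu[J]\le\frac1n\sum_k\mathbb EW_{\nu_k}[k]\le\frac KnW_0 .$$

Let $r=\tau-A_\nu[J]\ge d-1$. Since $\bar L_\nu[J]\le C-j_J$, the outcomes $P_r\in\{0,1\}$ alone give
$$W_\nu[J]\ge e^{-r}(1+j_J+j_Jr)\ge e^{-r}(1+j_Jd).$$
Taking logarithms and using Jensen's inequality,
$$\mathbb EA_\nu[J]+\mathbb E\ln(1+j_Jd)\le\ln(K/n)+C\ln L-\ln C!+o(1).$$
For large $K$, concavity gives $\ln(1+jd)\ge\frac jC\ln(1+Cd)\ge nj$ for all $j\in[0,C]$.

It remains to replace $\nu$ by $T$. Let $\theta=1/L$. Since $\theta^\xi\le1-(1-\theta)\xi$ on $[0,1]$, each process $\theta^{\bar L_t[k]}e^{(1-\theta)A_t[k]}$ is a supermartingale starting at $1$. As $\bar L_T[J]\le C$, we get $\mathbb Ee^{(1-\theta)A_T[J]}\le KL^C$. Therefore
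$$\mathbb E\big(A_T[J]-A_\nu[J]\big)\le\mathbb E(A_T[J]-L-d)_+\le\frac{KL^Ce^{-(1-\theta)(L+d)}}{1-\theta}=o(1).$$
We conclude that
$$\mathbb EA_T[J]+n\,\mathbb Ej_J\le\ln(K/n)+C\ln L-\ln C!+o(1).$$
Combining this with (10)–(12) and Lemma 1 proves the claim. □

For the matching lower bound, we start from independent random losses, as in the observed-loss game of [1]. We insert a pause whenever an expert's chance of survival reaches a new level, and conceal a loss in the pause at which that chance peaks.

**Lemma 6.** *Let $\kappa=\sum_{j=0}^C(\ln K)^j/j!$. For all integers $K\ge2$ and $C\ge1$,*
$$\mathsf{risk}_{\infty,K,C}\ge(C+1)(\ln K+\gamma-1)+\ln\kappa-\frac{8C+6}{\kappa}.$$

*Proof.* Fix integers $M\ge2$ and $m>\max\{C,\ln K\}$, and let $\delta=(\ln K)/m$. Let $\xi_1,\dots,\xi_m$ be independent Bernoulli$(\delta)$ variables. Consider the martingale
$$\pi_i=\mathbb P(\xi_1+\dots+\xi_m\le C\mid\xi_1,\dots,\xi_i),\qquad0\le i\le m.$$
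Its next value is largest when the next $\xi$ is $0$, so $\pi_i\le\pi_{i-1}/(1-\delta)$. Define levels $a_j=\pi_0(1-\delta)^{-Mj}$, and let $Q$ be the largest integer with $a_Q\le1$.

**Template.** The template has length $T_1=m+CMQ$ and three kinds of rounds.

- **Steps.** For $i=1,\dots,m$ in order, there is one round with $X_t=Y_t=\xi_i$.
- **Pauses.** For $0\le j<Q$, as soon as the martingale first reaches at least $a_j$, insert $CM$ rounds with $Y_t=0$. In these rounds, $X_t=1/M$ if the martingale never reaches $a_{j+1}$, and $X_t=0$ otherwise.
- **Padding.** Any rounds left at the end have $X_t=Y_t=1$.

At most one pause has $X\ne Y$, so the budget is respected. If $\pi_m=1$, then every level up to $a_Q$ is reached, there is no padding, and $X=Y$. The survival event is thus $\{\pi_m=1\}$, of probability $\pi_0$, and a surviving copy uses none of its budget.

The kind of round $t$ is determined by $Y^{t-1}$. During pause $j$, the martingale is at most $a_j/(1-\delta)$. By the maximal inequality, it later reaches $a_{j+1}$ with conditional probability at most $(1-\delta)^{M-1}$. The template therefore has rate
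$$\lambda=\frac{1-(1-\delta)^{M-1}}{M}\le\delta .$$
Play its planted instance for the first $T_1$ rounds. By Lemma 3, the expected loss is at least $\lambda T_1-(8C+6)/(K\pi_0)$.

**Endgame.** Let $S$ be the set of experts whose noisy loss is now at most $C$. Every member of $S\setminus\{k^*\}$ still has its whole budget. Remove these members in uniformly random order, using $C+1$ rounds for each.

The expert being removed has true loss $1$ in all these rounds, and noisy loss $1$ only in the last one. Experts outside $S$ or already removed have true and noisy loss $1$. All other losses are $0$. Finally, pad with zero losses up to the horizon $T_1+(C+1)(K-1)$. The resulting instance satisfies (1).

By Lemma 3, given $\mathcal F_{T_1}$, the removal order followed by $k^*$ is a uniform permutation of $S$. When $i\ge2$ experts remain, each round thus costs the learner at least $1/i$ in expectation. So the endgame costs at least $(C+1)(\mathbb EH_{|S|}-1)$.

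Since $|S|-1$ is $\mathrm{Bin}(K-1,\pi_0)$,
$$\mathbb E\frac1{|S|}=\frac{1-(1-\pi_0)^K}{K\pi_0}\le\frac1{K\pi_0}.$$
Using $H_i\ge\ln i+\gamma$ and Jensen's inequality, we get $\mathbb EH_{|S|}\ge\ln(K\pi_0)+\gamma$. Altogether,
$$\mathsf{risk}_{\infty,K,C}\ge\lambda T_1-\frac{8C+6}{K\pi_0}+(C+1)\big(\ln(K\pi_0)+\gamma-1\big).$$

As $m\to\infty$, we have $K\pi_0\to\kappa$, $\lambda/\delta\to1-1/M$ and $\delta MQ\to\ln(K/\kappa)$. Hence
$$\lambda T_1\to\left(1-\frac1M\right)\left(\ln K+C\ln\frac K\kappa\right).$$
Letting $M\to\infty$ proves the lemma. □

For fixed $C\ge1$, we have $\kappa\sim(\ln K)^C/C!\to\infty$, so Lemma 6 gives the lower bound in Theorem 2. The upper bound follows from Lemma 5 by letting first $K\to\infty$ and then $n\to\infty$.

## VI. Proof of Theorem 3

**Lemma 7.** *If $mC<T\le(m+1)C$, then*
$$\mathsf{suc}_{T,K,C}\ge\frac12\left(1-\frac{mC}T\right)K^{-1/m}-\sqrt{\frac{2\ln K}T}.$$
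*If $T=(m+1)C$ and $K\ge2^m$, then for fixed $K$ and $m$,*
$$\mathsf{suc}_{T,K,C}\ge\frac{mK^{-1/m}+K^{-1}}{m+1}-O(C^{-1/2}).$$

*Proof.* For $m=1$, uniform play has success rate at least $1/K$, which proves both claims. Let $m\ge2$, so that $T>2C$. By Lemma 1, it suffices to bound the gain $\Gamma$ of posterior sampling. We use the notation of Lemma 2 and its proof.

Since $\varphi(\ln x)\ge\frac12(1-x)_+^2$, inequality (3) and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_t(1-x_t)_+\le\sqrt{2T\ln K}. \tag{14}$$
Each round issues at most $N$ tokens of $k^*$, and $z_i\ge y_i-(1-x_{t(i)})_+$. So (5) implies
$$\Gamma\ge\frac1N\,\mathbb E\sum_iy_i-\sqrt{2T\ln K}.$$

Let $q_*=\min_tq_t$. By (6) and the AM–GM inequality, the average of $y_i$ over any set $I_c$ of size at least $m$ is at least $q_*^{1/m}$. There are $CN$ sets, so those of size at least $m$ contain at least
$$N(T-C)-(m-1)CN=N(T-mC)$$
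tokens.

Stopping when $p_t[k]$ is first at most $x$ shows that $\mathbb P(k^*=k,\ q_*\le x)\le x$. Hence $\mathbb P(q_*\le x)\le Kx$, and
$$\mathbb Eq_*^{1/m}\ge\int_0^{K^{-1/m}}(1-Ky^m)\,dy=\frac m{m+1}K^{-1/m}.$$
This proves the first claim.

For the second claim, apply (2) with $Z[k]=\tilde\ell_t[k]\,\mathbf 1\{\sum_{s\le t}\tilde\ell_s[k]\le C\}$ and sum over $t$. This gives
$$\mathbb E\sum_t\frac{\tilde\ell_t[k^*]}{q_{t+1}}\le KC .$$
We have $q\ge2/K-1/(K^2q)$ for all $q>0$, and $q_t\ge q_{t+1}-(1-x_t)_+$. Together with (14), these yield
$$\mathbb E\sum_tq_t\tilde\ell_t[k^*]\ge\frac{2\alpha-C}K-\sqrt{2T\ln K}.$$
Now apply Lemma 2 with $b=(\ln K)/m$, and use $D\le\sqrt{2C\ln K}$ from (4):
$$\Gamma\ge K^{-1/m}(mC+C-\alpha)+\frac{2\alpha-C}K-O(\sqrt C).$$
Since $K^{-1/m}\ge2/K$ and $\alpha\le C$, this is at least $mCK^{-1/m}+C/K-O(\sqrt C)$. □

The converse modifies the halving construction of [16]. We split into $r$ parts rather than two, and begin with a block of false alarms.

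**Lemma 8.** *Let $r=\lfloor K^{1/m}\rfloor$. If $T\le(m+1)C$, then $\mathsf{suc}_{T,K,C}\le1/r$. If $T=(m+1)C$, then*
$$\mathsf{suc}_{T,K,C}\le\frac{m/r+r^{-m}}{m+1}.$$

*Proof.* Label $r^m$ of the experts by the words in $[r]^m$, and choose $k^*$ uniformly among them. Any other expert always has true and noisy loss $1$. Use blocks $0,1,\dots,m$ of $C$ rounds each, truncated at $T$.

- In block $0$, every noisy loss is $1$, and only $k^*$ has true loss $0$.
- In block $j\ge1$, a word has true loss $0$ if it agrees with $k^*$ in its first $j$ letters. It has noisy loss $0$ if it agrees in its first $j-1$ letters.

All remaining losses are $1$. Each expert is perturbed in at most one block, so (1) holds.

In block $0$, the learner knows nothing about $k^*$ and gains at most $r^{-m}$ per round in expectation. In block $j\ge1$, its observations depend only on the first $j-1$ letters of $k^*$, so it gains at most $1/r$ per round. □

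Since $\lfloor K^{1/m}\rfloor\ge\frac12K^{1/m}$, Lemmas 7 and 8 prove Theorem 3.

**Problem 1** (Open Problem)**.** *Can a strategy running in time polynomial in $K$ and $T$ attain the risk in Theorem 1 within an additive $O(C)$? What is the exact coefficient of that $O(C)$ term when the horizon is unbounded and both $K$ and $C/\ln K$ tend to infinity?*
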